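\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Theorem}{\sc Theorem}
\newtheorem{Proposition}[Theorem]{\sc Proposition}
\newtheorem{Lemma}[Theorem]{\sc Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}_x}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\fb}{\boldsymbol{f}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\fl}[1]{\langle #1\rangle}
\newcommand{\dv}{\operatorname{div}}
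\newcommand{\step}[2]{\medskip\noindent{\rm #1)} {\it #2}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Existence and Convergence Results for Unilateral Contact of Isotropic Elastic Bodies with Nonlinear Pressure-Dependent Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Abstract.}
We study the static contact of a linearly elastic isotropic body, in two or three dimensions, along a smooth part of its boundary. The friction threshold is a nonlinear function of the pointwise contact pressure, and may also depend on the position and the slip. As a function of the pressure it is continuous, nondecreasing, asymptotically linear or sublinear, and concave at zero slip. We prove that the problem with a rigid foundation has a solution, with no smallness assumption and no regularization of the pressure. The Coulomb--Orowan law, sublinear power laws, Byerlee's law and Coulomb's law are covered, with arbitrary coefficients. Along subsequences, the penalized displacements converge strongly, and the pressures converge in measure on the slip set. We then consider normal compliance with unilateral constraint, for which Sofonea and Tarzia studied optimal control under a smallness condition. For every friction coefficient, its limit as the layer thickness vanishes is rigid contact with the Coulomb--Orowan law, and the limit control problem has a solution. Optimal pairs converge along subsequences if the limit state is unique for one optimal control. Without uniqueness, nearly optimal pairs converge along subsequences if the friction law is imposed with a slowly vanishing tolerance and the clamped and contact parts are separated. An explicit example shows that the main convergence theorem is false for anisotropic materials.}

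\section{Introduction}\label{s1}

In many applications the friction threshold is not proportional to the contact pressure. In metal forming it saturates at the shear strength of the interface \cite{O}. For rocks it follows a concave broken line \cite{By}, and the interface models of \cite{OM} lead to a power of the pressure. To simulate or control such systems one usually replaces a rigid foundation by a stiff deformable one. It is therefore important to know whether the rigid problem has a solution, and whether the deformable models converge to it.

The existence theory for a rigid foundation concerns the linear law of Coulomb. Solutions for small friction coefficients were obtained in \cite{NJH,J}, and by the penalty method in \cite{EJ}; see the book \cite{EJK}. Ballard and Iurlano \cite{BI} removed the smallness assumption for isotropic bodies in two dimensions. The recent account in \cite{TD} records no such result in three dimensions. The difficulty disappears if the pressure is mollified \cite{D} or is a given function of the penetration \cite{KMS}, but these are different models. The optimal control literature mostly deals with simplified models too, as explained in \cite{DR}.

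Our starting point is the paper of Sofonea and Tarzia \cite{ST}. They prove the convergence of states and optimal pairs for penalized quasivariational inequalities, and apply it to a rigid foundation covered by a deformable layer of thickness $k$. With the notation of Section \ref{s2}, and for a linear material, their contact problem reads as follows.

\medskip\noindent{\bf Problem} $\cP_k$. {\it Find $\bu\in K_k=\{\bv\in V:\ v_\nu\le k\ \mbox{a.e. on}\ \Gamma_3\}$ such that}
\begin{align}
&a(\bu,\bv-\bu)+\int_{\Gamma_3}p\Big(\frac{u_\nu}{k}\Big)(v_\nu-u_\nu)\,da
+\mu\int_{\Gamma_3}p\Big(\frac{u_\nu}{k}\Big)(|\bv_\tau|-|\bu_\tau|)\,da\label{Pk}\\
&\qquad\ge(\fb,\pi\bv-\pi\bu)_Y\qquad\forall\,\bv\in K_k.\nonumber
\end{align}

We have written the reaction $p$ of the layer in terms of its strain $u_\nu/k$. The analysis in \cite{ST} needs $\mu/k$ to be small, and the part of the foundation which is stiffened there carries no friction. It does not reach a bare rigid foundation. Formally, the limit $k\to0$ is the Signorini problem with the Coulomb--Orowan threshold $\mu\min\{P,p(1)\}$, where $P=-\sigma_\nu$ is the pressure. Here a difficulty appears which is absent for Coulomb's law. Even strong convergence in the energy space gives convergence of $P$ only in $H^{-1/2}$. The pressure may concentrate or oscillate, and either effect changes a nonlinear law in the limit.

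We have three aims. The first is to show that, for isotropic bodies, the pressure does not concentrate inside the contact surface and does not oscillate on the slip set. This gives a convergence result, Theorem \ref{t1}, and an existence result, Theorem \ref{t2}. They hold without smallness for all thresholds which satisfy condition (\ref{h}) below, namely monotonicity, asymptotically linear or sublinear growth, and concavity at zero slip. We know of no earlier existence result without smallness for rigid contact with a nonlinear local dependence on the pressure. The second aim is to pass to the limit $k\to0$ in Problem $\cP_k$ and in the associated control problem. This is Theorem \ref{t3}, in which the convergence of optimal pairs requires either a uniqueness assumption or a vanishing tolerance in the friction law. The third aim is to show that isotropy cannot be dropped from Theorem \ref{t1}.

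Several ingredients have a history. The skew-symmetry of the coupling between normal and tangential components in isotropic elasticity underlies the two-dimensional result of \cite{BI}. Estimating the pressure through the monotonicity of the contact condition goes back to \cite{NJH,J,EJ}. Our treatment of oscillations follows the ideas of compensated compactness and the commutation lemma of Tartar \cite{T1,T2}. Lemma \ref{l3} is in the spirit of the higher integrability results for cone-valued fields in \cite{ADHRS}; see also \cite{GR}, where the heat flow is used to study concentrations.

Section \ref{s2} contains the assumptions and the definition of a solution. In Section \ref{s3} we estimate the pressure, and in Section \ref{s4} we prove Theorems \ref{t1} and \ref{t2}. Section \ref{s5} is devoted to optimal control, and Section \ref{s6} to the anisotropic example.

\section{Problem statement and preliminaries}\label{s2}

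Let $d\in\{2,3\}$ and let $\Omega\subset\R^d$ be a bounded Lipschitz domain with outer normal $\bnu$. Its boundary is the disjoint union of measurable sets $\Gamma_1$, $\Gamma_2$, $\Gamma_3$, with $meas\,(\Gamma_1)>0$. We write $v_\nu=\bv\cdot\bnu$, $\bv_\tau=\bv-v_\nu\bnu$ and
\[
V=\{\bv\in H^1(\Omega)^d:\ \bv=\bzero\ \mbox{on}\ \Gamma_1\},\qquad Y=L^2(\Omega)^d\times L^2(\Gamma_2)^d.
\]
The operator $\pi:V\to Y$, $\pi\bv=(\bv,\bv|_{\Gamma_2})$, is compact. In Sections \ref{s2}--\ref{s5} we assume that
\begin{align}
&\left\{\begin{array}{l}
\mbox{(a) $\Gamma_3$ is relatively open and of class $C^\infty$ near each of its points,}\\
\mbox{(b) $\bnu$ is Lipschitz continuous on $\Gamma_3$,}\\
\mbox{(c) $\Sigma=\overline\Gamma_3\setminus\Gamma_3$ has finite $(d-2)$-dimensional Hausdorff measure,}
\end{array}\right.\label{geo}\\[2mm]
&\left\{\begin{array}{l}
\bsigma(\bu)=\ell\,(\dv\bu)\,I+2G\,\beps(\bu),\\
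\ell,\,G\in C^\infty(\overline\Omega),\quad G>0,\quad d\ell+2G>0\ \ \mbox{in}\ \overline\Omega.
\end{array}\right.\label{iso}
\end{align}
Here $\beps(\bu)$ is the symmetric gradient. For example, $\Gamma_3$ may be a face of a polyhedron. By Korn's inequality, the form $a(\bu,\bv)=\int_\Omega\bsigma(\bu)\cdot\beps(\bv)\,dx$ is coercive on $V$.

Let $V_0$ be the space of bounded elements of $V$ which vanish near $\Sigma$. Then
\begin{equation}\label{dense}
V_0\ \mbox{is dense in}\ V.
\end{equation}
Indeed, $\Sigma$ has zero capacity (see \cite[Section 4.7]{EG} for $d=3$, and use logarithmic cutoffs for $d=2$). So there are functions $0\le\chi_j\le1$, equal to $1$ near $\Sigma$, which tend to zero in $H^1(\Omega)$. We have $(1-\chi_j)\bv\to\bv$ for bounded $\bv\in V$, and such $\bv$ are dense by truncation.

The foundation is described by the penetration $\gamma(t)$ produced by a pressure $t\ge0$:
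\begin{equation}\label{gam}
\left\{\begin{array}{l}
\gamma(t)=\lambda t+\kappa(t),\ \mbox{where $\lambda\ge0$ and}\\
\mbox{$\kappa:\R_+\to\R_+$ is continuous and nondecreasing, with $\kappa(0)=0$.}
\end{array}\right.
\end{equation}
The rigid foundation corresponds to $\gamma=0$, and the usual penalty to $\gamma(t)=\lambda t$. The friction threshold $h(x,s,t)\ge0$ depends on the point $x\in\Gamma_3$, the slip $s\ge0$ and the pressure $t\ge0$. We assume that
\begin{equation}\label{h}
\left\{\begin{array}{l}
\mbox{(a) $h$ is measurable in $x$, continuous in $(s,t)$, nondecreasing in $t$;}\\[1mm]
\mbox{(b) there is a bounded function $h_\infty(x,s)$ and, for each $\epsilon>0$,}\\
\quad\ \ \mbox{a constant $C_\epsilon$ such that}\ \ |h(x,s,t)-h_\infty(x,s)\,t|\le\epsilon t+C_\epsilon;\\[1mm]
\mbox{(c) $t\mapsto h(x,0,t)$ is concave.}
\end{array}\right.
\end{equation}
Examples, with arbitrary positive constants, are
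\[
\mu\min\{t,P_*\},\qquad \mu t^m\ \ (0<m<1),\qquad\min\{\mu_1t,\,c+\mu_2t\},\qquad\mu t.
\]
Each may be multiplied by a bounded nonnegative Carath\'eodory function of $(x,s)$. Friction with elastic stick, $h=\min\{cs,h_1(t)\}$, is also covered. There $h_1\ge0$ is any continuous nondecreasing function with $h_1(t)/t\to0$ at infinity, concave or not.

Let $\fb\in Y$. An {\it equilibrium} for $(\gamma,\fb)$, with measurable {\it threshold} $g\ge0$, is a triple $(\bu,P,\bq)$ with the following properties. We have $\bu\in V$, $P\in L^1_{loc}(\Gamma_3)$, and $\bq\in L^1_{loc}(\Gamma_3)^d$ is tangential. The function $(|P|+|\bq|)|\bv|$ is integrable on $\Gamma_3$ for each $\bv\in V$. Finally,
\begin{align}
&a(\bu,\bv)+\int_{\Gamma_3}(Pv_\nu-\bq\cdot\bv_\tau)\,da=(\fb,\pi\bv)_Y\qquad\forall\,\bv\in V,\label{E}\\
&P\ge0,\qquad u_\nu\le\gamma(P),\qquad P\,(u_\nu-\gamma(P))=0\qquad\mbox{a.e. on}\ \Gamma_3,\label{N}\\[1mm]
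&|\bq|\le g,\qquad\bq\cdot\bu_\tau=-g\,|\bu_\tau|\qquad\mbox{a.e. on}\ \Gamma_3.\label{F}
\end{align}
Thus $P=-\sigma_\nu$ and $\bq=\bsigma_\tau$. We call an equilibrium {\it regular} if $P\in L^2_{loc}(\Gamma_3)$. Note that (\ref{N}) is a monotone relation between $u_\nu$ and $P$. If $\lambda>0$ it reads $P=\gamma^{-1}(u_\nu^+)$, where $\gamma^{-1}$ has Lipschitz constant $1/\lambda$, and then every equilibrium is regular.

\medskip\noindent{\bf Problem} $\cP(\gamma,h,\fb)$. {\it Find an equilibrium $(\bu,P,\bq)$ for $(\gamma,\fb)$ with threshold}
\[
g=h(\cdot,|\bu_\tau|,P).
\]

\begin{Proposition}\label{p1}
Assume $(\ref{gam})$.

{\rm a)} There is a constant $C$, independent of $\gamma$, $g$ and $\fb$, such that every equilibrium satisfies
\begin{equation}\label{en}
\|\bu\|_V\le C\|\fb\|_Y,\qquad\int_{\Gamma_3}P|\bv|\,da\le C\|\fb\|_Y\|\bv\|_V\quad\forall\,\bv\in V.
\end{equation}

{\rm b)} If $\lambda>0$ and $(\ref{h})$ holds, then Problem $\cP(\gamma,h,\fb)$ has a solution.
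\end{Proposition}

\pf a) Take $\bv=\bu$ in (\ref{E}) and use $Pu_\nu\ge0$ and $\bq\cdot\bu_\tau\le0$. For the second inequality, extend $\bnu|_{\Gamma_3}$ to a Lipschitz field on $\overline\Omega$ and use the test function $|\bv|\bnu$.

b) The argument is classical, cf.\ \cite{KMS}. Let $J(r)=\int_0^r\gamma^{-1}(t^+)\,dt$. For $0\le g\in L^2(\Gamma_3)$ the functional
\[
\tfrac12a(\bv,\bv)+\int_{\Gamma_3}\big(J(v_\nu)+g|\bv_\tau|\big)\,da-(\fb,\pi\bv)_Y
\]
has a unique minimizer $\bu_g\in V$, which depends continuously on $g$. All terms are convex and continuous, so the optimality condition provides $\bq$ such that $(\bu_g,\gamma^{-1}(u_{g\nu}^+),\bq)$ is an equilibrium with threshold $g$. To $\bv\in L^2(\Gamma_3)^d$ we associate the trace of $\bu_g$ for $g=h(\cdot,|\bv_\tau|,\gamma^{-1}(v_\nu^+))$. This map is continuous in $L^2(\Gamma_3)^d$, and by (\ref{en}) its range is relatively compact. Schauder's theorem gives a fixed point.
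\epf

We shall work locally on the torus $\T=\R^{d-1}/\mathbb{Z}^{d-1}$. We denote by $\Lambda$ and $R$ the Fourier multipliers with symbols $|\xi|$ and $i\xi/|\xi|$, both zero on constants. The components of $R$ are skew-adjoint, $\Lambda R=\nabla$ and $\Lambda^2=-\Delta$. We use the following standard facts \cite{Ta}. A pseudodifferential operator of order $m$ maps $H^{s}$ to $H^{s-m}$. If $m=0$ it is bounded on $L^r$, and if $m=-1$ it maps $W^{-1,r}$ to $L^r$, for $1<r<\infty$. Principal symbols multiply under composition, and commuting with a smooth function lowers the order by one. All bounds are uniform on bounded sets of symbols.

We also need a consequence of the maximum principle for $\Lambda$. For $\epsilon>0$ let $\Lambda_\epsilon=(I-e^{-\epsilon\Lambda})/\epsilon$, and let $\Lambda_0=\Lambda$. Given a smooth $\alpha\ge0$, put
\[
\cB_\epsilon(\varphi,\psi)=\int_\T\alpha\varphi\,\Lambda_\epsilon(\alpha\psi)\,dx-\int_\T\alpha\varphi\psi\,\Lambda_\epsilon\alpha\,dx\qquad(\epsilon\ge0).
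\]
Here $\varphi\in L^{r/(r-1)}$ and $\psi\in W^{1,r}$ near the support of $\alpha$, with $1<r<\infty$. Since $\Lambda_\epsilon=\frac1\epsilon\int_0^\epsilon e^{-z\Lambda}\Lambda\,dz$, we have $\cB_\epsilon(\varphi,\psi)\to\cB_0(\varphi,\psi)$ as $\epsilon\to0$. For $\epsilon>0$, the formula for the Poisson kernel gives
\[
\cB_\epsilon(\varphi,\psi)=\frac12\int_\T\!\int_\T k_\epsilon(x-x')\alpha(x)\alpha(x')\big(\varphi(x)-\varphi(x')\big)\big(\psi(x)-\psi(x')\big)\,dx\,dx',
\]
where $k_\epsilon$ is the periodization of $c_d(\epsilon^2+|x|^2)^{-d/2}$. This kernel is positive and increases as $\epsilon$ decreases. We say that $\varphi$ and $\psi$ are {\it oppositely ordered} if the product of their increments is nonpositive for a.e.\ $(x,x')$. In that case
\begin{equation}\label{mon}
\cB_0(\varphi,\psi)\le\cB_\epsilon(\varphi,\psi)\le0\qquad\forall\,\epsilon>0.
\end{equation}

\section{Estimates of the contact pressure}\label{s3}

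Fix a point of $\Gamma_3$ and a small neighborhood $O$ of it, relatively compact in $\Gamma_3$. We use isothermal coordinates (arc length if $d=2$) to identify $O$ with a ball of $\T$, on which the metric is $\varrho^2|dx|^2$. Tangential fields are written in the orthonormal frame $\varrho^{-1}\partial_j$. We fix $\eta\in C_c^\infty(O)$ with $0\le\eta\le1$ and put $w=-u_\nu$. On $O$ we define
\[
\beta=\frac{G}{\ell+2G}\in(0,1),\qquad\omega=\frac{2G(\ell+G)}{(\ell+2G)\varrho}>0,
\]
and we extend $\omega$ to a smooth positive function on $\T$. Isotropy enters only through the next lemma.

\begin{Lemma}\label{l2}
Every equilibrium satisfies on $\T$ the relation
\begin{equation}\label{rel}
\eta P=\omega\Lambda(\eta w)+R\cdot\bb+\rho,\qquad\bb=\beta\eta\bq,
\end{equation}
where, with $C$ independent of $\gamma$, $g$ and $\fb$,
\begin{equation}\label{half}
\|\rho\|_{H^{1/2}}+\|\eta\bu\|_{H^{1/2}}+\|\eta P\|_{H^{-1/2}}+\|\eta\bq\|_{H^{-1/2}}\le C\|\fb\|_Y.
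\end{equation}
\end{Lemma}

\pf The last three bounds follow from (\ref{E}), (\ref{en}) and the trace theorem. Let $\Omega'\subset\Omega$ be a smooth domain which coincides with $\Omega$ near $\overline O$, and extend $\eta$ to a smooth function on $\R^d$ supported there. The field $\dv\bsigma(\eta\bu)$ is bounded in $L^2(\Omega')^d$ by $C\|\fb\|_Y$. The traction of $\eta\bu$ on $\partial\Omega'$ equals $\eta(\bq-P\bnu)$ plus a term of order zero in $\bu$. We subtract from $\eta\bu$ the field in $(H^2\cap H^1_0)(\Omega')^d$ which has the same body force, and obtain
\[
\|\eta(\bq-P\bnu)-\mathcal{N}(\eta\bu)\|_{H^{1/2}(\partial\Omega')}\le C\|\fb\|_Y,
\]
where $\mathcal{N}$ is the Dirichlet-to-Neumann map of the Lam\'e system in $\Omega'$.

It is known \cite{NU} that $\mathcal{N}$ is a classical pseudodifferential operator of order one, whose principal symbol is that of the half-space with frozen coefficients. In the half-space $x_d>0$, the decaying solution with boundary value $e^{i\xi\cdot x'}A$, $A=(A',A_d)$, is
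\[
e^{i\xi\cdot x'-|\xi|x_d}\Big(A+\frac{\ell+G}{\ell+3G}\,\frac{N\cdot A}{|\xi|}\,x_dN\Big),\qquad N=(i\xi,-|\xi|).
\]
Put $c_1=2G(\ell+2G)/(\ell+3G)$ and $c_2=2G^2/(\ell+3G)$. The pressure and the tangential traction of this solution have amplitudes
\[
\widehat P=c_1|\xi|A_d+c_2\,i\xi\cdot A',\qquad
\widehat\bq=G|\xi|A'+(c_1-G)\frac{\xi\cdot A'}{|\xi|}\,\xi-c_2\,i\xi A_d.
\]
Since $\beta=c_2/c_1$, the tangential displacement drops out of the combination
\[
\widehat P-\beta\,\frac{i\xi}{|\xi|}\cdot\widehat\bq=c_1(1-\beta^2)|\xi|A_d=\frac{2G(\ell+G)}{\ell+2G}\,|\xi|A_d.
\]
In our coordinates $\xi$ is replaced by $\xi/\varrho$. Hence $\rho$ is the sum of an operator of order zero applied to $\eta\bu$ and of terms already bounded in $H^{1/2}$.
\epf

The next lemma is needed only for thresholds with linear growth. In it $B$ may be arbitrarily large.

\begin{Lemma}\label{l3}
Let $0\le\lambda\le\lambda_0$. Let $\varphi,F\in L^2(\T)$ and $\bb\in L^2(\T)^{d-1}$ satisfy
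\[
\varphi+\lambda\Lambda(\omega\varphi)=R\cdot\bb+F,\qquad\varphi\ge0,\qquad|\bb|\le B(1+\varphi),\qquad\|F\|_{L^2}\le M.
\]
Then $\|\varphi\|_{L^{1+\delta}}\le C$, where $\delta\in(0,\frac13]$ and $C$ depend only on $B$, $M$, $\lambda_0$ and $\omega$.
\end{Lemma}

\pf Let $U$, $Q$, $W$, $S$ be the Poisson extensions of $1+\varphi$, $\bb$, $\omega\varphi$, $F$ to $\T\times(0,\infty)$, with variables $(x,z)$. Then $U\ge1$, and $\theta=Q/U$ satisfies $|\theta|\le B$. The mean of $U$ is $m=1+\int_\T F\le1+M$. Applying $\Lambda e^{-z\Lambda}$ to the equation gives
\begin{equation}\label{ext}
-\partial_zU-\lambda\Delta_xW=\dv_xQ-\partial_zS.
\end{equation}
Fix $\epsilon\in(0,1)$ and $\delta\in(0,\frac13]$. Double integrals are taken over $\T\times(\epsilon,\infty)$, where all functions are smooth and their derivatives decay exponentially. In this proof $\nabla$ and $\Delta$ act in $(x,z)$. Put
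\begin{gather*}
X=\int_\T U(x,\epsilon)^{1+\delta}dx,\\
I=\iint(z-\epsilon)U^{\delta-1}|\nabla U|^2,\qquad J=\iint(z-\epsilon)U^{1+\delta}|\nabla\theta|^2.
\end{gather*}
Since $U$ and $Q$ are harmonic, $\Delta U^{1+\delta}=\delta(1+\delta)U^{\delta-1}|\nabla U|^2$ and
\begin{align*}
\Delta(U^{1+\delta}|\theta|^2)&=2U^{1+\delta}|\nabla\theta|^2+4\delta U^\delta\sum_j\theta_j\nabla\theta_j\cdot\nabla U+\delta(1+\delta)U^{\delta-1}|\theta|^2|\nabla U|^2\\
&\ge U^{1+\delta}|\nabla\theta|^2,
\end{align*}
because $4\delta^2\le\delta(1+\delta)$. Green's formula with the weight $z-\epsilon$ yields
\begin{equation}\label{IJ}
X=m^{1+\delta}+\delta(1+\delta)I,\qquad J\le B^2X.
\end{equation}

We multiply (\ref{ext}) by $\Phi=U^\delta/\delta$ and integrate. For the harmonic functions $H=U$ and $H=S$ we have $-\iint\Phi\,\partial_zH=\iint(z-\epsilon)\nabla H\cdot\nabla\Phi$. With $\Psi=U^{1+\delta}/(1+\delta)$ we obtain
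\begin{equation}\label{id}
I+\lambda\iint U^{\delta-1}\nabla_xW\cdot\nabla_xU=-\iint\theta\cdot\nabla_x\Psi+\iint(z-\epsilon)U^{\delta-1}\nabla S\cdot\nabla U.
\end{equation}
As $U^{\delta-1}\le1$, the last term is at most $\frac14I+\iint(z-\epsilon)|\nabla S|^2\le\frac14I+M^2$. Integration by parts in $z$ and then in $x$ gives
\[
-\iint\theta\cdot\nabla_x\Psi=\iint(z-\epsilon)\big(\partial_z\theta\cdot\nabla_x\Psi-\dv_x\theta\,\partial_z\Psi\big)\le2\sqrt{IJ}\le\tfrac14I+4J.
\]

It remains to treat the term with $\lambda$. The Poisson kernel $K_z$ of $\R^{d-1}$ satisfies $|x|\,|\nabla_xK_z(x)|\le d\,K_z(x)$. Therefore
\[
|\nabla_xW-\omega\nabla_xU|=\Big|\int_{\R^{d-1}}\nabla_xK_z(x-x')\big(\omega(x')-\omega(x)\big)\varphi(x')\,dx'\Big|\le CU.
\]
Since $\min\omega>0$, it follows that $U^{\delta-1}\nabla_xW\cdot\nabla_xU\ge-CU^{1+\delta}$. We use this for $\epsilon<z<1$, where $\int_\T U^{1+\delta}dx\le X$. For $z\ge1$ we have $|\nabla_xW|+|\nabla_xU|\le Cme^{-z}$. So the term with $\lambda$ is at least $-C_1X-C$, with $C_1$ depending only on $\lambda_0$ and $\omega$.

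Now (\ref{id}) and (\ref{IJ}) give $I\le2(4B^2+C_1)X+C$, and then
\[
X\le C+4\delta(4B^2+C_1)X.
\]
We choose $\delta$ so that the last coefficient is at most $\frac12$, and let $\epsilon\to0$.
\epf

\begin{Proposition}\label{p4}
Assume $(\ref{gam})$ and $(\ref{h})$. Consider a regular equilibrium with $\|\fb\|_Y\le C_0$, $\lambda\le C_0$ and $g\le C_0+h(\cdot,|\bu_\tau|,P)$.

{\rm a)} If $h_\infty=0$, then $\|\eta P\|_{L^2}+\|\eta w\|_{H^1}\le C$.

{\rm b)} If $\kappa$ is constant on $[C_0,\infty)$, then, with $y=w+\lambda P$ and some $r\in(1,2)$,
\[
\|\eta y\|_{H^1}+\|\eta P\|_{L^r}+\|\eta w\|_{W^{1,r}}\le C.
\]
The constants $r$ and $C$ depend only on the body, the chart, $\eta$, $h$ and $C_0$.
\end{Proposition}

\pf By (\ref{h})(b) we have $|\bq|\le B(1+P)$ for some $B$. So $P$ and $\bq$ are in $L^2_{loc}$, and (\ref{rel}), used with all cutoffs, shows that $w\in H^1_{loc}(O)$. By (\ref{N}), $P$ and $w$ are oppositely ordered.

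If $\lambda=0$ then $y=w$. If $\lambda>0$, both $\lambda P=\lambda\gamma^{-1}(u_\nu^+)$ and $-y=u_\nu-\lambda P$ are nondecreasing $1$-Lipschitz functions of $u_\nu$ which vanish at zero. In either case, $y$ and $\lambda P$ belong to $H^1_{loc}(O)$ and are bounded in $H^{1/2}_{loc}(O)$. Moreover, $P$ and $y$ are oppositely ordered, and $\nabla(\lambda P)\cdot\nabla y\le0$ a.e. From (\ref{mon}) with $\alpha=\eta$ and from (\ref{half}) we get
\begin{equation}\label{sg}
\int_\T\eta P\,\Lambda(\eta\psi)\,dx\le\int_\T\eta P\,\psi\,\Lambda\eta\,dx\le C\qquad\mbox{for}\ \psi=w\ \mbox{and}\ \psi=y.
\end{equation}

a) We multiply (\ref{rel}) by $\Lambda(\eta w)$ and use (\ref{sg}). This gives $\|\Lambda(\eta w)\|_{L^2}\le C(1+\|\bb\|_{L^2})$, and by (\ref{rel}) the same bound holds for $\|\eta P\|_{L^2}$. Since $|\bb|\le\epsilon\eta P+C_0+C_\epsilon$ for each $\epsilon>0$, the result follows.

b) We write (\ref{rel}) as
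\begin{equation}\label{rel2}
\omega\Lambda(\eta y)=\eta P+\omega\Lambda(\eta\lambda P)-R\cdot\bb-\rho,
\end{equation}
multiply by $\Lambda(\eta y)$ and integrate. The first and last terms on the right contribute at most $C$, by (\ref{sg}) and (\ref{half}).

The operator $\Lambda\omega\Lambda+\dv(\omega\nabla\,\cdot\,)$ has order one. So, up to a bounded quantity, the second term contributes the integral of $\omega$ times
\begin{align*}
\nabla(\eta\lambda P)\cdot\nabla(\eta y)={}&\eta^2\nabla(\lambda P)\cdot\nabla y+\lambda P\,\nabla\eta\cdot\nabla(\eta y)\\
&+y\nabla\eta\cdot\nabla(\eta\lambda P)-\lambda Py|\nabla\eta|^2.
\end{align*}
The first summand is nonpositive. The integrals of the others are bounded by the duality of $H^{1/2}$ and $H^{-1/2}$.

The third term contributes
\[
\int_\T\bb\cdot\nabla(\eta y)\,dx=\int_\T\beta\eta^2\bq\cdot\nabla y\,dx+\int_\T\beta\eta\bq\cdot y\nabla\eta\,dx.
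\]
The last integral is bounded by the same duality. On the set $\{P>C_0\}$ we have $y=-\kappa(C_0)$, hence $\nabla y=0$ a.e. Off this set, $|\bq|\le B(1+C_0)$. So the third term contributes at most $C(1+\|\nabla(\eta y)\|_{L^2})$. As $\|\Lambda(\eta y)\|_{L^2}=\|\nabla(\eta y)\|_{L^2}$, we conclude that $\|\eta y\|_{H^1}\le C$.

By (\ref{rel2}), Lemma \ref{l3} applies to $\varphi=\eta P$ with $F=\omega\Lambda(\eta y)+\rho+(\Lambda\omega-\omega\Lambda)(\eta\lambda P)$, which is bounded in $L^2$. This bounds $\eta P$ in $L^r$ for $r=1+\delta$. Then (\ref{rel}) bounds $\Lambda(\eta w)$, and hence $\nabla(\eta w)=R\Lambda(\eta w)$, in $L^r$.
\epf

\section{A convergence result}\label{s4}

We consider foundations $\gamma_n(t)=\lambda_nt+\kappa_n(t)$ and $\gamma$ as in (\ref{gam}), loads $\fb_n$, and equilibria $(\bu_n,P_n,\bq_n)$ for $(\gamma_n,\fb_n)$ with thresholds $g_n$. We assume that, for some constant $C_0$,
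\begin{align}
&\gamma_n(t)\to\gamma(t)\quad\forall\,t\ge0,\qquad\fb_n\rightharpoonup\fb\ \ \mbox{in}\ Y,\label{c1}\\
&g_n-h(\cdot,|\bu_{n\tau}|,P_n)\ \mbox{is at most $C_0$ and tends to zero in measure on $\Gamma_3$},\label{c2}\\
&\mbox{either $h_\infty=0$, or every $\kappa_n$ is constant on $[C_0,\infty)$}.\label{c3}
\end{align}
Condition (\ref{c2}) holds in particular for solutions of $\cP(\gamma_n,h,\fb_n)$. The two main results of the paper are the following.

\begin{Theorem}\label{t1}
Assume $(\ref{geo})$, $(\ref{iso})$, $(\ref{h})$ and $(\ref{c1})$--$(\ref{c3})$, and let the equilibria $(\bu_n,P_n,\bq_n)$ be regular. Then there are a subsequence and a solution $(\bu,P,\bq)$ of Problem $\cP(\gamma,h,\fb)$ such that
\begin{align}
&\bu_n\to\bu\quad\mbox{in}\ V,\label{r1}\\
&P_n\rightharpoonup P,\quad\bq_n\rightharpoonup\bq\quad\mbox{in $L^1$ on compact subsets of $\Gamma_3$},\label{r2}\\
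&P_n\to P,\quad\bq_n\to\bq\quad\mbox{in measure on}\ \{\bu_\tau\ne\bzero\}.\label{r3}
\end{align}
On each compact subset of $\Gamma_3$ we have $P\in L^r$ for some $r>1$. If $h_\infty=0$, the solution is regular.
\end{Theorem}

\begin{Theorem}\label{t2}
Assume $(\ref{geo})$, $(\ref{iso})$ and $(\ref{h})$, and let $\fb\in Y$. Then the rigid contact problem $\cP(0,h,\fb)$ has a solution. More generally, $\cP(\gamma,h,\fb)$ has a solution if $(\ref{gam})$ holds and $\kappa$ is eventually constant. If $h_\infty=0$, it has a regular solution for every $\gamma$ which satisfies $(\ref{gam})$.
\end{Theorem}

The proof uses Young measures \cite{V}, in the following form. Take countably many sequences, each bounded in some $L^r(\T)$ with $r>1$. Along a subsequence they generate a joint Young measure. For a.e.\ $x\in\T$ this is a probability measure, with expectation $\E$, under which each sequence $\{\varphi_n\}$ is represented by a random variable $[\varphi_n]$. If $F$ is a Carath\'eodory function and $F(\cdot,\varphi_n^1,\dots,\varphi_n^j)$ is equi-integrable, then its weak limit is $\E F(x,[\varphi_n^1],\dots,[\varphi_n^j])$. If it tends to zero in measure on a set, then $F(x,[\varphi_n^1],\dots,[\varphi_n^j])=0$ almost surely for a.e.\ $x$ in that set. A bound in $L^r$ implies $\E|[\varphi_n]|^r<\infty$ for a.e.\ $x$. We write
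\[
\fl{\varphi_n}=[\varphi_n]-\E[\varphi_n].
\]
This variable vanishes for a.e.\ $x$ in a set if and only if $\varphi_n$ converges in measure there. Only countably many sequences occur below, and we include all of them in the Young measure.

For $1<r_0<2$ and $M\in\mathbb{N}$ let $\Theta_M(t)=\min\{|t|^2,M^{2-r_0}|t|^{r_0}\}$. These functions increase to $\Theta_\infty(t)=|t|^2$ as $M\to\infty$. They satisfy
\[
\Theta_M(t+t')\le4\Theta_M(t)+4\Theta_M(t'),\qquad\Theta_M(\epsilon t)\le\epsilon\,\Theta_M(t)\quad(0\le\epsilon\le1).
\]

\begin{Lemma}\label{l7}
Let $1<r_0<r\le2$ and $\varphi_n\rightharpoonup\varphi$ in $L^r(\T)$.

{\rm a)} Let $T_n$ be Fourier multipliers whose symbols $m_n$ converge pointwise and satisfy $|\partial^jm_n(\xi)|\le A_j|\xi|^{-|j|}$ for $\xi\ne0$ and all multi-indices $j$. Then for a.e.\ $x$
\[
\E\Theta_M(\fl{T_n\varphi_n})\le C\,\E\Theta_M(\fl{\varphi_n})\qquad\forall\,M\in\mathbb{N}\cup\{\infty\},
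\]
where $C$ depends only on $r_0$ and the constants $A_j$.

{\rm b)} We have $\E\big(\fl{\varphi_n}\fl{R\varphi_n}\big)=0$ for a.e.\ $x$ such that $\E\fl{\varphi_n}^2<\infty$.
\end{Lemma}

\pf The operators $T_n$ are uniformly bounded on $L^{r_0}$, $L^r$ and $L^2$, and converge on trigonometric polynomials. So $T_n\varphi$ converges in $L^r$, and we may assume $\varphi=0$. Then $T_n\varphi_n\rightharpoonup0$ as well.

a) Let $M<\infty$. We split a function $\psi$ into the parts where $|\psi|\le M$ and $|\psi|>M$, and use the $L^2$ bound for the first and the $L^{r_0}$ bound for the second. This gives
\[
\int_\T\Theta_M(T_n\psi)\,dx\le C\int_\T\Theta_M(\psi)\,dx,
\]
with $C$ independent of $M$ and $n$. Let $\alpha$ be smooth. The commutators $T_n\alpha-\alpha T_n$ form a bounded family of order $-1$, and $\varphi_n\to0$ in $W^{-1,r}$. Hence $T_n(\alpha\varphi_n)-\alpha T_n\varphi_n\to0$ in $L^r$. We take $\psi=\alpha\varphi_n$. The integrands are equi-integrable because $r_0<r$, so
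\[
\int_\T\E\Theta_M\big(\alpha(x)\fl{T_n\varphi_n}\big)\,dx\le C\int_\T\E\Theta_M\big(\alpha(x)\fl{\varphi_n}\big)\,dx.
\]
By dominated convergence, $\alpha$ may be replaced by the indicator function of any measurable set. This proves the claim for finite $M$. Monotone convergence gives the case $M=\infty$.

b) Let $\varphi_n^j$ be the truncation of $\varphi_n$ at the levels $\pm j$, minus its weak limit. For fixed $j$ this sequence is bounded in $L^\infty$ and tends weakly to zero. The commutator argument and the skew-adjointness of $R$ give
\[
\int_\T\alpha^2\varphi_n^j\,R\varphi_n^j\,dx=\int_\T\alpha\varphi_n^j\,R(\alpha\varphi_n^j)\,dx+o(1)=o(1).
\]
Thus $\E(\fl{\varphi_n^j}\fl{R\varphi_n^j})=0$ a.e. If $\E\fl{\varphi_n}^2<\infty$, then $\fl{\varphi_n^j}\to\fl{\varphi_n}$ in mean square as $j\to\infty$. By a), applied to $\varphi_n-\varphi_n^j$, also $\fl{R\varphi_n^j}\to\fl{R\varphi_n}$ in mean square. The result follows.
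\epf

\noindent{\it Proof of Theorem \ref{t1}.} We divide the proof into seven steps.

\step{i}{Weak compactness.} By (\ref{en}) we may assume that $\bu_n\rightharpoonup\bu$ in $V$, and that the traces converge in $L^2$ and a.e. The sequence $\lambda_n\le\gamma_n(1)$ is bounded, and
\begin{equation}\label{gr}
|\bq_n|\le g_n\le B(1+P_n)
\end{equation}
for some $B$. We cover $\Gamma_3$ by countably many open sets $O_1$, on each of which one of the cutoffs $\eta$ of Section \ref{s3} equals $1$. After enlarging $C_0$, Proposition \ref{p4} applies uniformly in $n$. Along a subsequence, $P_n\rightharpoonup P$, $\bq_n\rightharpoonup\bq$ and $g_n\rightharpoonup\overline g$ in some $L^r$, $r>1$, on each compact subset of $\Gamma_3$. We may take $r=2$ if $h_\infty=0$. This gives (\ref{r2}), the stated integrability of $P$, and $|\bq|\le\overline g\le B(1+P)$.

\step{ii}{The balance equation and the contact condition.} We can pass to the limit in (\ref{E}) for $\bv\in V_0$. For a compact set $A\subset\Gamma_3$, $j\in\mathbb{N}$ and $\bv\in V$, inequality (\ref{en}) gives $\int_AP\min\{|\bv|,j\}\,da\le C\|\bv\|_V$. By monotone convergence, $\int_{\Gamma_3}(P+|\bq|)|\bv|\,da\le C\|\bv\|_V$. So (\ref{E}) holds on $V$, by (\ref{dense}).

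For each $t\ge0$, monotonicity gives $(u_{n\nu}-\gamma_n(t))(P_n-t)\ge0$. We pass to the weak limit on compact sets where $\bu$ is bounded and the traces converge uniformly. By Egorov's theorem, $(u_\nu-\gamma(t))(P-t)\ge0$ a.e., for all rational $t\ge0$. Letting $t\downarrow P(x)$ gives $u_\nu\le\gamma(P)$. Where $P>0$, letting $t\uparrow P(x)$ gives the opposite inequality. Thus (\ref{N}) holds.

\medskip
In steps iii)--vi) we work at almost every point $x$ of one of the sets $O_1$, and write $[P_n]$, $[g_n]$ for $[\eta P_n]$, $[\eta g_n]$. Let $h_x(t)=h(x,|\bu_\tau(x)|,t)$. The functions $h(x,|\bu_{n\tau}(x)|,\cdot)$ converge to $h_x$ locally uniformly. Hence (\ref{c2}) and (\ref{F}) give, almost surely,
\begin{align}
&[g_n]=h_x([P_n]),\label{y1}\\
&[\bb_n]=-\beta\bzeta\,[g_n]\quad\mbox{where}\ \bu_\tau\ne\bzero,\qquad\bzeta=\bu_\tau/|\bu_\tau|.\label{y2}
\end{align}
The remainders $\rho_n$ in (\ref{rel}) are bounded in $H^{1/2}$, so we may assume that they converge in $L^2$. Therefore
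\begin{equation}\label{y3}
\fl{P_n}=\omega\fl{\Lambda(\eta w_n)}+\fl{R\cdot\bb_n}.
\end{equation}

\step{iii}{A sign property.} Let $\chi$ be one of the countably many bounded, continuous, nondecreasing, piecewise linear functions with finitely many nodes, all nodes and nodal values being rational. We claim that
\begin{equation}\label{y4}
\E\big(\chi([P_n])\,\fl{\Lambda(\eta w_n)}\big)\le0.
\end{equation}
Let $0\le\alpha\in C_c^\infty(O_1)$, and let $\overline\chi$ be the weak-$*$ limit of $\chi(P_n)$. The functions $\chi(P_n)$ and $w_n$ are oppositely ordered, and $w_n\to w$ in $L^2$. So (\ref{mon}) gives, for every $\epsilon>0$,
\[
\limsup\,\cB_0(\chi(P_n),w_n)\le\lim\,\cB_\epsilon(\chi(P_n),w_n)=\cB_\epsilon(\overline\chi,w).
\]
Since $\eta w\in W^{1,r}$, the right side tends to $\cB_0(\overline\chi,w)$ as $\epsilon\to0$. The commutator of $\Lambda$ and $\alpha$ is bounded on $L^2$, and so
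\[
\cB_0(\chi(P_n),w_n)-\cB_0(\overline\chi,w)=\int_\T\alpha^2\chi(P_n)\,\Lambda(\eta w_n-\eta w)\,dx+o(1).
\]
Thus the integral of $\alpha^2$ times the left side of (\ref{y4}) is nonpositive. As $\alpha$ is arbitrary, the claim follows.

\step{iv}{Square integrability on the slip set.} We claim that
\begin{equation}\label{y5}
\E\fl{P_n}^2<\infty\qquad\mbox{for a.e.\ $x$ with}\ \bu_\tau(x)\ne\bzero.
\end{equation}
This is clear if $h_\infty=0$. Otherwise we use Proposition \ref{p4} b). The sequence
\[
Z_n=\lambda_n\Lambda(\eta P_n)=\Lambda(\eta y_n)-\Lambda(\eta w_n)
\]
is bounded in $L^r$, and $\Lambda(\eta y_n)$ is bounded in $L^2$. For a rational number $\omega_0>0$ and a rational vector $\vartheta\in\R^{d-1}$, let $A_n=I+\lambda_n\omega_0\Lambda+\vartheta\cdot R$. By (\ref{rel2}),
\[
A_n(\eta P_n)=F_n:=\omega\Lambda(\eta y_n)+(\omega_0-\omega)Z_n+R\cdot(\bb_n+\vartheta\eta P_n)+\rho_n.
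\]
The symbol of $A_n$ has real part $1+\lambda_n\omega_0|\xi|$, whatever the size of $\vartheta$. We may assume that $\lambda_n$ converges. Then $A_n^{-1}$ and $\lambda_n\Lambda A_n^{-1}$ satisfy the hypotheses of Lemma \ref{l7} a), uniformly for $(\omega_0,\vartheta)$ in compact subsets of $(0,\infty)\times\R^{d-1}$. Fix $r_0\in(1,r)$. For $M\in\mathbb{N}$ we obtain
\[
\Xi_M:=\E\Theta_M(\fl{P_n})+\E\Theta_M(\fl{Z_n})\le C\,\E\Theta_M(\fl{F_n}),
\]
and $\Xi_M$ is finite. Outside one null set, this holds for all rational $\omega_0$ and $\vartheta$.

Now fix $x$ in the slip set and a small $\epsilon>0$. Choose $\omega_0$ and $\vartheta$ within distance $\epsilon$ of $\omega(x)$ and of $\beta(x)h_\infty(x,|\bu_\tau(x)|)\bzeta(x)$, respectively. By (\ref{y1}), (\ref{y2}) and (\ref{h})(b),
\[
|\fl{\bb_n+\vartheta\eta P_n}|\le2\epsilon|\fl{P_n}|+C_{\epsilon,x}.
\]
We apply Lemma \ref{l7} a) to $R$ and find
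\[
\Xi_M\le C\,\E\fl{\Lambda(\eta y_n)}^2+C\epsilon\,\Xi_M+C\,C_{\epsilon,x}^2,
\]
with $C$ independent of $\epsilon$ and $M$. Taking $C\epsilon\le\frac12$ and letting $M\to\infty$ proves (\ref{y5}).

\step{v}{Absence of oscillations on the slip set.} Let $\bu_\tau(x)\ne\bzero$. By (\ref{y1}) and (\ref{y5}), $\fl{g_n}$ is square integrable. For rational $\vartheta$, Lemma \ref{l7} a) and (\ref{y2}) give
\[
\E\big|\fl{R\cdot\bb_n}+\vartheta\cdot\fl{R(\eta g_n)}\big|^2\le C|\vartheta-\beta\bzeta|^2\,\E\fl{g_n}^2.
\]
The same lemma shows that $\fl{R(\eta g_n)}$ is square integrable. Letting $\vartheta\to\beta(x)\bzeta(x)$, we get $\fl{R\cdot\bb_n}=-\beta\bzeta\cdot\fl{R(\eta g_n)}$. Hence, by Lemma \ref{l7},
\begin{equation}\label{y6}
\E\fl{R\cdot\bb_n}^2\le C\,\E\fl{g_n}^2,\qquad\E\big(\fl{g_n}\fl{R\cdot\bb_n}\big)=0.
\end{equation}

All terms of (\ref{y3}) are now known to be square integrable. By dominated convergence, (\ref{y4}) extends at $x$ to every continuous nondecreasing $\chi$ with at most linear growth. We multiply (\ref{y3}) by $h_x([P_n])$ and use (\ref{y4}) and (\ref{y6}). Since $\E[P_n]=P(x)$, we obtain
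\[
\E\Big(\big(h_x([P_n])-h_x(P(x))\big)\big([P_n]-P(x)\big)\Big)\le0.
\]
The integrand is nonnegative, because $h_x$ is nondecreasing. Thus $h_x([P_n])=h_x(P(x))$ almost surely. So $\fl{g_n}=0$, and $\fl{R\cdot\bb_n}=0$ by (\ref{y6}).

Next we multiply (\ref{y3}) by $[P_n]$ and use (\ref{y4}) with $\chi(t)=t$. This gives $\E\fl{P_n}^2\le0$. With (\ref{y2}), we have proved (\ref{r3}) and
\[
\bq=-h(\cdot,|\bu_\tau|,P)\,\bzeta\qquad\mbox{a.e. on}\ \{\bu_\tau\ne\bzero\}.
\]

\step{vi}{The stick set.} Where $\bu_\tau=\bzero$, relation (\ref{y1}), condition (\ref{h})(c) and Jensen's inequality give
\[
|\bq(x)|\le\overline g(x)=\E\,h(x,0,[P_n])\le h(x,0,P(x)).
\]
Together with step v), this proves (\ref{F}) with $g=h(\cdot,|\bu_\tau|,P)$. So $(\bu,P,\bq)$ solves Problem $\cP(\gamma,h,\fb)$.

\step{vii}{Strong convergence.} Put $d_n=\min\{|\bu|,|\bu-\bu_n|\}$. Since $u_{n\nu}\ge0$ where $P_n>0$, we have $P_n(u_\nu-u_{n\nu})\le P_nd_n$. Also,
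\[
\bq_n\cdot(\bu_{n\tau}-\bu_\tau)\le g_n(|\bu_\tau|-|\bu_{n\tau}|)\le g_nd_n.
\]
From (\ref{E}) and (\ref{gr}) we get
\[
a(\bu_n,\bu_n-\bu)\le(\fb_n,\pi\bu_n-\pi\bu)_Y+C\int_{\Gamma_3}(1+P_n)\,d_n\,da.
\]
The first term on the right tends to zero, as $\pi$ is compact. For $\bv\in V_0$ we have $d_n\le|\bu-\bv|+\min\{|\bv|,|\bu-\bu_n|\}$. The last function is uniformly bounded, is supported in a fixed compact subset of $\Gamma_3$ and tends to zero a.e. By step i), its contribution tends to zero. Hence (\ref{en}) gives
\[
\limsup\,a(\bu_n,\bu_n-\bu)\le C\|\bu-\bv\|_V.
\]
By (\ref{dense}) this upper limit is nonpositive, and the coercivity of $a$ yields (\ref{r1}).
\epf

\noindent{\it Proof of Theorem \ref{t2}.} Let $\gamma_n(t)=(\lambda+\frac1n)t+\kappa(t)$. By Proposition \ref{p1} b), Problem $\cP(\gamma_n,h,\fb)$ has a solution, which is regular. Conditions (\ref{c1})--(\ref{c3}) hold, so Theorem \ref{t1} applies.
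\epf

The regularity required in Theorem \ref{t1} is automatic when $\lambda_n>0$. It is also automatic for bounded thresholds.

\begin{Proposition}\label{p8}
Assume $(\ref{gam})$, and let $\fb\in Y$ and $0\le g\in L^\infty(\Gamma_3)$. Then there is exactly one equilibrium for $(\gamma,\fb)$ with threshold $g$, and it is regular.
\end{Proposition}

\pf Theorem \ref{t2} with $h(x,s,t)=g(x)$ gives a regular equilibrium. Two equilibria satisfy $(P-P')(u_\nu-u_\nu')\ge0$ and $(\bq-\bq')\cdot(\bu_\tau-\bu_\tau')\le0$. So (\ref{E}) gives $a(\bu-\bu',\bu-\bu')\le0$. Thus $\bu=\bu'$, and (\ref{E}) determines $P$ and $\bq$.
\epf

\section{Convergence of optimal pairs}\label{s5}

We return to Problem $\cP_k$, stated in (\ref{Pk}). We assume that
\begin{equation}\label{p}
\left\{\begin{array}{l}
\mbox{$\mu>0$, and $p:(-\infty,1]\to\R_+$ has Lipschitz constant $L_p$,}\\
\mbox{vanishes on $(-\infty,0]$ and is strictly increasing on $[0,1]$.}
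\end{array}\right.
\end{equation}
There is no restriction on the size of $\mu$ or $L_p$. We put
\[
P_*=p(1),\qquad\kappa(t)=\big(p|_{[0,1]}\big)^{-1}(\min\{t,P_*\}),\qquad h_*(t)=\mu\min\{t,P_*\}.
\]
We denote by $\cP_0$ the problem $\cP(0,h_*,\fb)$, that is, rigid contact with the Coulomb--Orowan law. The cost functional is
\begin{equation}\label{L}
\cL(\bu,\fb)=\Phi(\bu)+a_0\int_\Omega|\fb_0|^2\,dx+a_2\int_{\Gamma_2}|\fb_2|^2\,da,\qquad\fb=(\fb_0,\fb_2),
\end{equation}
where $a_0,a_2>0$ and $\Phi:V\to\R_+$ is continuous. This includes the cost used for the contact problem in \cite{ST}. For $k\ge0$ we consider the following problem.

\medskip\noindent{\bf Problem} $\cQ_k$. {\it Minimize $\cL(\bu,\fb)$ over the pairs $(\bu,\fb)\in V\times Y$ such that $\bu$ solves Problem $\cP_k$ with load $\fb$.}

\medskip
We also allow a tolerance in the friction law, like the one left by stopping a fixed point iteration on the threshold. For $k>0$ and $\epsilon\ge0$, let $\cV_{ad}^{k,\epsilon}$ be the set of pairs $(\bu,\fb)$ such that $\bu$ is the displacement of an equilibrium for $(k\kappa,\fb)$ whose threshold satisfies
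\[
0\le g\le\mu P_*,\qquad\|g-\mu p(u_\nu/k)\|_{L^1(\Gamma_3)}\le\epsilon.
\]
We show below that $\cV_{ad}^{k,0}$ is the admissible set of $\cQ_k$. Let $m(k,\epsilon)$ be the infimum of $\cL$ on $\cV_{ad}^{k,\epsilon}$, and let $m_0$ be the infimum in $\cQ_0$.

\begin{Theorem}\label{t3}
Assume $(\ref{geo})$, $(\ref{iso})$, $(\ref{p})$ and $(\ref{L})$. Then:

\smallskip
{\rm a)} Problem $\cP_k$ has a solution for all $k\ge0$ and $\fb\in Y$. If $k_n\to0$, $\fb_n\rightharpoonup\fb$ in $Y$ and $\bu_n$ solves $\cP_{k_n}$ with load $\fb_n$, then a subsequence of $\{\bu_n\}$ converges in $V$ to a solution of $\cP_0$ with load $\fb$.

\smallskip
{\rm b)} Problem $\cQ_k$ has a solution for all $k\ge0$.

\smallskip
{\rm c)} If $\overline\Gamma_1\cap\overline\Gamma_3=\emptyset$, there are numbers $\epsilon_0(k)\ge0$, tending to zero as $k\to0$, with the following property. Let $0<k_n\to0$ and $\epsilon_0(k_n)\le\epsilon_n\to0$, and let $(\bu_n,\fb_n)\in\cV_{ad}^{k_n,\epsilon_n}$ satisfy $\cL(\bu_n,\fb_n)-m(k_n,\epsilon_n)\to0$. Then $m(k_n,\epsilon_n)\to m_0$, and a subsequence of $\{(\bu_n,\fb_n)\}$ converges strongly in $V\times Y$ to a solution of $\cQ_0$.

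\smallskip
{\rm d)} If $\cP_0$ has a unique solution for at least one optimal control of $\cQ_0$, then the conclusion of {\rm c)} holds with $\epsilon_0=0$, even if $\overline\Gamma_1$ meets $\overline\Gamma_3$. In particular, it applies to solutions of $\cQ_{k_n}$.
\end{Theorem}

\pf We proceed in four steps.

\step{i}{An equivalence.} Let $k>0$. For an equilibrium for $(k\kappa,\fb)$, condition (\ref{N}) gives
\[
u_\nu\le k,\qquad\min\{P,P_*\}=p(u_\nu/k),\qquad(P-P_*)^+(u_\nu-k)=0.
\]
If its threshold $g$ is bounded, it follows from (\ref{E}) and (\ref{F}) that $\bu$ solves (\ref{Pk}) with $g$ in place of $\mu p(u_\nu/k)$ in the friction term. For given $g$ this inequality has at most one solution, by monotonicity.

So every solution of $\cP(k\kappa,h_*,\fb)$ solves $\cP_k$. Conversely, let $\bu$ solve $\cP_k$ and take $g=\mu p(u_\nu/k)$ in Proposition \ref{p8}. The resulting equilibrium has displacement $\bu$, and then $g=h_*(P)$. The two problems are therefore equivalent, and $\cV_{ad}^{k,0}$ is the admissible set of $\cQ_k$.

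\step{ii}{Proof of {\rm a)} and {\rm b)}.} The function $h_*$ satisfies (\ref{h}) with $h_\infty=0$. All equilibria involved are regular, by Proposition \ref{p8}. Hence a) follows from Theorems \ref{t1} and \ref{t2}. A minimizing sequence for $\cQ_k$ has bounded controls. By Theorem \ref{t1} with $\gamma_n=k\kappa$, a subsequence converges to an admissible pair, strongly in $V$ and weakly in $Y$. The cost is lower semicontinuous for this convergence, which proves b).

\step{iii}{Approximation of an optimal pair.} Let $(\bu^*,\fb^*)$ solve $\cQ_0$, with pressure $P$. We construct $\epsilon_0(k)\to0$ and $\bu_k$ such that
\begin{equation}\label{rec}
(\bu_k,\fb^*)\in\cV_{ad}^{k,\epsilon_0(k)},\qquad\bu_k\to\bu^*\ \ \mbox{in $V$ as}\ k\to0.
\end{equation}
In case d) we choose the optimal control for which the state is unique, and let $\bu_k$ solve $\cP_k$ with this load. Then a) gives (\ref{rec}) with $\epsilon_0=0$.

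In case c), let $(\bu_k,P_k,\bq_k)$ be the equilibrium for $(k\kappa,\fb^*)$ with the fixed threshold $g^*=h_*(P)$. We apply Theorem \ref{t1} with $h=g^*(x)$ and use the uniqueness in Proposition \ref{p8}. We find that $\bu_k\to\bu^*$ in $V$ and $P_k\rightharpoonup P$ in $L^1$ on compact subsets of $\Gamma_3$. There is $\bv\in V$ with $|\bv|=1$ on $\Gamma_3$, so $P$ and $P_k$ belong to $L^1(\Gamma_3)$.

We subtract the two equations (\ref{E}) and test with $\bu_k-\bu^*$. Since the thresholds coincide, $\int_{\Gamma_3}(P_k-P)(u_{k\nu}-u_\nu^*)\,da\le0$. By (\ref{N}), the integrand is at least $k(P_k-P)\kappa(P_k)$. As $h_*=\mu\,p\circ\kappa$, we deduce that
\begin{align*}
\frac{1}{\mu^2L_p}\int_{\Gamma_3}|h_*(P_k)-h_*(P)|^2\,da&\le\int_{\Gamma_3}(P_k-P)\big(\kappa(P_k)-\kappa(P)\big)\,da\\
&\le\int_{\Gamma_3}P\kappa(P)\,da-\int_{\Gamma_3}P_k\,\kappa(P)\,da.
\end{align*}
The upper limit of the right side is nonpositive, because $P_k\ge0$ and $P_k\rightharpoonup P$ on compact sets. So (\ref{rec}) holds with $\epsilon_0(k)=\|g^*-h_*(P_k)\|_{L^1(\Gamma_3)}$.

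\step{iv}{Optimality of the limit.} By (\ref{rec}),
\[
\limsup\,\cL(\bu_n,\fb_n)=\limsup\,m(k_n,\epsilon_n)\le\lim\,\cL(\bu_{k_n},\fb^*)=m_0.
\]
Hence $\{\fb_n\}$ is bounded. Condition (\ref{c2}) holds because $\epsilon_n\to0$. By Theorem \ref{t1}, every subsequence has a further subsequence along which $\fb_n\rightharpoonup\fb$ and $\bu_n\to\bu$, with $(\bu,\fb)$ admissible for $\cQ_0$. Along it,
\[
m_0\le\cL(\bu,\fb)\le\liminf\,\cL(\bu_n,\fb_n)\le\limsup\,\cL(\bu_n,\fb_n)\le m_0.
\]
Thus $(\bu,\fb)$ is optimal, and $m(k_n,\epsilon_n)\to m_0$. Since $\Phi(\bu_n)\to\Phi(\bu)$, the quadratic part of (\ref{L}) converges too. It is the square of a Hilbert norm on $Y$, and so $\fb_n\to\fb$ strongly.
\epf

The mechanical meaning of Theorem \ref{t3} is the following. A very thin crushable coating on a rigid base acts as a rigid surface with saturating friction, whatever the friction coefficient. The saturation stress is $\mu$ times the crushing pressure of the coating. Under the assumptions of c) or d), the best loads for the coated foundation approach best loads for the rigid one. The tolerance $\epsilon_0(k)$ is not explicit, and we do not know whether it can be zero when the limit state is not unique.

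\section{An anisotropic contact problem}\label{s6}

The identity in (\ref{y6}) says that oscillations of the friction force are uncorrelated with the pressure oscillations which they produce. An anisotropic material can put the two in phase. We show that a nonlinear friction law may then be lost in the limit.

Let $\Omega=(0,2\pi)^2\times(0,1)$. Let $\Gamma_3$ be the open bottom face, $\Gamma_1$ the top face and $\Gamma_2$ the rest of the boundary. We replace (\ref{iso}) by the homogeneous law
\begin{equation}\label{an}
\begin{array}{lll}
\sigma_{11}=\varepsilon_{11},&\sigma_{22}=2\varepsilon_{22}-\varepsilon_{33},\quad&\sigma_{33}=-\varepsilon_{22}+5\varepsilon_{33}+8\varepsilon_{13},\\[1mm]
\sigma_{12}=2\varepsilon_{12},\quad&\sigma_{23}=2\varepsilon_{23},&\sigma_{13}=4\varepsilon_{33}+10\varepsilon_{13}.
\end{array}
\end{equation}
This law is symmetric. It is positive definite, since
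\[
\bsigma\cdot\beps=\varepsilon_{11}^2+\varepsilon_{22}^2+(\varepsilon_{22}-\varepsilon_{33})^2+4(\varepsilon_{33}+2\varepsilon_{13})^2+4(\varepsilon_{12}^2+\varepsilon_{13}^2+\varepsilon_{23}^2).
\]

\begin{Proposition}\label{p10}
Consider the material $(\ref{an})$ and the threshold $h(t)=4\min\{t,1\}$. There are loads $\fb_n\to\fb$ in $Y$ and regular solutions of $\cP(0,h,\fb_n)$ whose displacements converge in $V$ to a field which is not the displacement of any solution of $\cP(0,h,\fb)$.
\end{Proposition}

\pf Let $S=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and $e=(1,0)^T$. For a displacement $(y_1,0,y_2)$ with $y=y(x_2,x_3)$ we have
\[
(\sigma_{13},\sigma_{33})^T=S^2\partial_3y,\qquad(\sigma_{12},\sigma_{23})^T=\partial_2y,\qquad\sigma_{22}=-\partial_3y_2.
\]
The second component of $\dv\bsigma$ vanishes identically, and the other two are $\partial_2^2y+S^2\partial_3^2y$. Define
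\[
W(t,z)=\frac4\pi\sum_{j\ge1,\ j\ {\rm odd}}\frac{\sin jt}{j^2}\,\exp(-jzS^{-1})\,e.
\]
This function is bounded and solves $\partial_t^2W+S^2\partial_z^2W=0$. At $z=0$ we have $W_2=0$ and, as a limit in $L^2$, $-S^2\partial_zW={\rm sgn}(\sin t)\,Se$. The eigenvalues of $S$ are $1$ and $3$. So $|\nabla W(t,z)|\le C\sum_jj^{-1}\exp(-jz/3)$, and this bound belongs to $L^2(0,\infty)$.

Let $\chi(x_3)$ be smooth, equal to $1$ near $0$ and to $0$ near $1$. Put
\[
y^n=-e-x_3S^{-1}e+\tfrac1nW(nx_2,nx_3),\qquad\bu_n=\chi\,(y_1^n,0,y_2^n),
\]
and define $\bu$ in the same way without the term in $W$. Let $\fb_n=(-\dv\bsigma(\bu_n),\bsigma(\bu_n)\bnu|_{\Gamma_2})$, and define $\fb$ likewise from $\bu$. By the bound on $\nabla W$, we have $\bu_n\to\bu$ in $V$, and the tractions converge in $L^2(\Gamma_2)^3$. The body forces differ only on the support of $\chi'$, where the difference is exponentially small. Hence $\fb_n\to\fb$ in $Y$.

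Green's formula on $\{x_3>\epsilon\}$, with $\epsilon\to0$, gives (\ref{E}) for $\bu_n$ with
\[
P_n=1+{\rm sgn}(\sin nx_2),\qquad\bq_n=(2P_n,0,0).
\]
On $\Gamma_3$ we have $u_{n\nu}=0$ and $\bu_{n\tau}=(-1+O(1/n),0,0)$. Since $P_n\in\{0,2\}$ a.e., we have $2P_n=h(P_n)$. So $(\bu_n,P_n,\bq_n)$ is a regular solution for large $n$.

The limit $\bu$ has pressure $P=1$, friction force $\bq=(2,0,0)$ and slip $\bu_\tau=(-1,0,0)$. It slides although $|\bq|=2<4=h(P)$, which contradicts (\ref{F}).
\epf

In mechanical terms, the load is carried by fine stripes on which friction has saturated, and the body slides under half of the nominal friction force. The same fields satisfy Coulomb's law with coefficient $2$, and so does their limit. The loss of the friction law in this example is therefore due to its nonlinearity. Theorem \ref{t1} shows that, for the laws (\ref{h}), isotropy rules this out.

\begin{thebibliography}{99}

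\bibitem{ADHRS} A. Arroyo-Rabasa, G. De Philippis, J. Hirsch, F. Rindler and A. Skorobogatova, Higher integrability for measures satisfying a PDE constraint, arXiv:2106.03077.

\bibitem{BI} P. Ballard and F. Iurlano, Existence results for the time-incremental elastic contact problem with Coulomb friction in 2D, arXiv:2303.16298.

\bibitem{By} J. Byerlee, Friction of rocks, {\it Pure Appl. Geophys.} {\bf 116} (1978), 615--626.

\bibitem{DR} J.C. De los Reyes, On the optimal control of some nonsmooth distributed parameter systems arising in mechanics, arXiv:1711.08418.

\bibitem{D} G. Duvaut, \'Equilibre d'un solide \'elastique avec contact unilat\'eral et frottement de Coulomb, {\it C. R. Acad. Sci. Paris} {\bf 290} (1980), 263--265.

\bibitem{EJ} C. Eck and J. Jaru\v sek, Existence results for the static contact problem with Coulomb friction, {\it Math. Models Methods Appl. Sci.} {\bf 8} (1998), 445--468.

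\bibitem{EJK} C. Eck, J. Jaru\v sek and M. Krbec, {\it Unilateral Contact Problems: Variational Methods and Existence Theorems}, Chapman \& Hall/CRC, Boca Raton, 2005.

\bibitem{EG} L.C. Evans and R.F. Gariepy, {\it Measure Theory and Fine Properties of Functions}, CRC Press, Boca Raton, 1992.

\bibitem{GR} L. Gennaioli and F. Rindler, Concentration phenomena and the Vanishing Mass Conjecture, arXiv:2608.20899.

\bibitem{J} J. Jaru\v sek, Contact problems with bounded friction. Coercive case, {\it Czechoslovak Math. J.} {\bf 33} (1983), 237--261.

\bibitem{KMS} A. Klarbring, A. Mikeli\'c and M. Shillor, Frictional contact problems with normal compliance, {\it Internat. J. Engrg. Sci.} {\bf 26} (1988), 811--832.

\bibitem{NU} G. Nakamura and G. Uhlmann, Inverse problems at the boundary for an elastic medium, {\it SIAM J. Math. Anal.} {\bf 26} (1995), 263--279.

\bibitem{NJH} J. Ne\v cas, J. Jaru\v sek and J. Haslinger, On the solution of the variational inequality to the Signorini problem with small friction, {\it Boll. Un. Mat. Ital. B} {\bf 17} (1980), 796--811.

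\bibitem{OM} J.T. Oden and J.A.C. Martins, Models and computational methods for dynamic friction phenomena, {\it Comput. Methods Appl. Mech. Engrg.} {\bf 52} (1985), 527--634.

\bibitem{O} E. Orowan, The calculation of roll pressure in hot and cold flat rolling, {\it Proc. Inst. Mech. Eng.} {\bf 150} (1943), 140--167.

\bibitem{ST} M. Sofonea and D.A. Tarzia, Convergence results for optimal control problems governed by elliptic quasivariational inequalities, arXiv:2005.11788.

\bibitem{T1} L. Tartar, Compensated compactness and applications to partial differential equations, in {\it Nonlinear Analysis and Mechanics: Heriot-Watt Symposium, Vol.~IV}, Pitman, Boston, 1979, 136--212.

\bibitem{T2} L. Tartar, $H$-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations, {\it Proc. Roy. Soc. Edinburgh Sect. A} {\bf 115} (1990), 193--230.

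\bibitem{Ta} M.E. Taylor, {\it Pseudodifferential Operators}, Princeton University Press, Princeton, 1981.

\bibitem{TD} M. Thbaut and L. De Lorenzis, An associated model of Coulomb friction based on the real area of contact, arXiv:2610.08535.

\bibitem{V} M. Valadier, Young measures, in {\it Methods of Nonconvex Analysis}, Lecture Notes in Math. {\bf 1446}, Springer, Berlin, 1990, 152--188.

\end{thebibliography}

\end{document}
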